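# Spending Constraint Equilibria without Balanced Flows: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Fisher market with spending constraint step utilities and rational data, in which buyers may also value money. Assume that every good has a potential buyer and that every buyer has a use for her whole budget. Vazirani showed that such a market has unique equilibrium prices, that they are rational, and that an exact equilibrium can be computed in polynomial time.

We give a short, self-contained proof of this theorem, within the original running time bound. Our algorithm keeps every buyer at an optimal bundle and repeatedly raises the prices of the goods lying above a gap in the sorted list of surpluses. One inequality measures its progress. The proof uses no convex program, fixed point theorem or balanced flow. A single max-flow computation, at the very end, produces the allocation.

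**Key words:** Market equilibrium, Fisher's model, spending constraint utilities, ascending prices, combinatorial algorithms.

**MSC Classification Codes:** 91B50, 68Q25.

## 1 Introduction

Spending constraint utilities were introduced by Vazirani [13], with the adwords market in mind. They let a buyer's rate of utility for a good fall with the amount of money she has spent on it. The main theorem of [13] concerns decreasing step functions. Under two mild conditions, equilibrium prices exist, are unique, have short rational descriptions and can be found in polynomial time.

The original proof is long. It involves forced allocations and deallocations, tight sets, parametric min-cuts and balanced flows, and it is extended separately to buyers who value money. We prove the whole theorem without any of these. Beyond elementary analysis, we use three textbook tools: the Bellman–Ford algorithm, continued fractions and max-flow.

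### 1.1 Comparison with earlier proofs

The later proofs known to us follow three routes.

The first is convex programming. Extending Shmyrev [12], Birnbaum, Devanur and Xiao [3] gave a convex program for this model. It yields existence and uniqueness quickly. For polynomial time one must add a solver, such as the ellipsoid method or a convex-cost flow algorithm, then bound the distance from its output to the optimum, and then round.

The second is flow scaling, in the tradition of Edmonds and Karp [7] and Orlin [11]. Végh [14] obtained a strongly polynomial algorithm in this way. See also Wang [15] for another strongly polynomial algorithm, and Bei, Garg, Hoefer and Mehlhorn [2] for a scaling algorithm that allows earning limits. Even the basic, weakly polynomial scheme in [14] needs augmentations along shortest paths, a relaxed optimality condition that is repaired between phases, and a proximity lemma.

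The third route, and the closest to ours, is the ascending-price algorithm of Bei, Garg and Hoefer [1], which handles the more general exchange model. It too raises the prices of the goods above a gap in the surpluses. For spending constraint utilities it relies on an oracle that breaks the ties of all buyers jointly, so as to minimize the $\ell_2$ norm of the surplus vector. This is the balanced flow rule of [5, 13]. It also uses binary search for the step length and a "ratio graph" to control precision.

Our proof keeps a standard final rounding, but needs no solver, no augmenting paths before that rounding, and no joint tie-breaking. The gain is simplicity. The algorithm is weakly polynomial, and we make no claim that it is the fastest.

### 1.2 Overview of the ideas

The surplus of a good is the money spent on it minus its price. Suppose the goods of a set $S$ have surpluses well above all others, and raise their prices by a common factor. Whenever a buyer becomes indifferent between a purchase in $S$ and one outside $S$, let her move her money out.

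Both operations take surplus away from where it is large, so the sum of the squared surpluses falls. This is true whichever optimal bundles the buyers held to begin with, and that is why ties never need to be balanced. To keep the numbers short, we follow each such step by recomputing the prices from the spending, as the highest ones that support it.

Several ingredients are borrowed. Ascending prices with an $\ell_2$ potential come from Devanur, Papadimitriou, Saberi and Vazirani [5], as does the spanning tree argument of Lemma 9. Scaling a set chosen at a gap goes back to the matrix scaling algorithm of Linial, Samorodnitsky and Wigderson [10], and was used for markets by Duan and Mehlhorn [6] and in [1]. Lemma 4 is an analogue of the progress estimate of Dadush and Ramachandran [4] for such steps. Lemma 2 is the gross substitutes argument of [13] in shorter form. Garg and Végh [8] use pointwise maximal prices for a different purpose.

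What we add is the local exchange that replaces balanced flows, together with a price recomputation that controls precision without any error analysis.

## 2 Fisher's model and the main theorem

There is a set $A=\{1,\dots,n\}$ of divisible goods and a set $B$ of buyers. Buyer $i$ has a budget $e_i>0$. We treat unspent money as an extra good $0$, with unlimited supply and fixed price $p_0=1$, and write $A_0=A\cup\{0\}$. Prices are always positive, since utilities in this model are undefined at price zero.

For each good of $A_0$, a buyer has a decreasing step function giving her utility per unit of the good in terms of the money she has spent on it. Its steps are called *segments*. A segment $s$ belongs to one buyer and one good. It has a *rate* $u_s\ge0$ and a *value* $c_s>0$, which is at most the buyer's budget.

The letters $s,t$ will denote segments and $j,k$ goods, and $p_s$ is the price of the good of $s$. Spending $x_s\in[0,c_s]$ dollars on $s$ buys $x_s/p_s$ units and yields utility $x_su_s/p_s$. We call $u_s/p_s$ the *bang per buck* of $s$. Since rates decrease, an optimizing buyer fills the segments of a good in order, so we need not impose this.

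As in [13], all data are rational and two conditions hold:

- **(C1)** Every good in $A$ has a segment of positive rate.
- **(C2)** For every buyer $i$, the values of her segments of positive rate add up to at least $e_i$.

By (C2), an optimizing buyer puts her whole budget on segments of positive rate, so we delete the others. By changing the units of goods, money and utility, we may assume that each good in $A$ has supply 1 and that all $e_i,c_s,u_s$ are positive integers. This increases the input length only polynomially.

Let $Z$ be the number of segments, $U$ the largest rate and $M=\sum_i e_i$. Note that $Z\ge n$ and $Z\ge|B|$. Put
$$\Delta=nU^n,\qquad L=1+\log n+n\log U+\log M .$$

A *plan* is a vector $x$ with $0\le x_s\le c_s$ in which the segments of each buyer $i$ receive $e_i$ in total. Let $x(j)$ be the total spent on good $j$. For a set $S$ of goods, $x(S)$ and $p(S)$ denote the corresponding sums, and a segment is *in* $S$ if its good is.

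A *swap* of $x$ is a pair $(s,t)$ of segments of the same buyer with $x_s>0$ and $x_t<c_t$. Thus money could be moved from $s$ to $t$. Each buyer faces a fractional knapsack problem, so $x$ is *optimal at* $p$, meaning that it maximizes every buyer's utility, if and only if
$$\frac{u_s}{p_s}\ \ge\ \frac{u_t}{p_t}\qquad\text{for every swap }(s,t)\text{ of }x. \tag{1}$$
The pair $(x,p)$ is an *equilibrium* if $x$ is optimal at $p$ and $x(j)=p_j$ for all $j\in A$.

**Theorem 1** *Consider a market satisfying (C1) and (C2), scaled as above.*

1. *An equilibrium exists. Its prices, and hence the buyers' utilities, are unique.*
2. *The equilibrium prices are rational numbers, at most $M$, with denominators at most $\Delta$.*
3. *An exact equilibrium can be computed with $O(n^3Z^2L)$ arithmetic operations and one max-flow computation, all on numbers of polynomial length.*

The bound in [13] is $O(n^2(n+Z)^2L)$ max-flow computations. Each of these takes $\Omega(n)$ operations, so the bound in part 3 is no larger.

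## 3 Uniqueness of prices

**Lemma 2** *Let $x$ be optimal at $p$, let $x'$ be optimal at $p'$, and let $S=\{j\in A: p'_j>p_j\}$. Then $x'(S)\le x(S)$.*

**Proof:** Otherwise some buyer spends more in $S$ under $x'$ than under $x$, and therefore less outside $S$. She then has a segment $s$ in $S$ with $x'_s>x_s$ and a segment $t$ outside $S$ with $x'_t<x_t$. So $(s,t)$ is a swap of $x'$ and $(t,s)$ is a swap of $x$. By (1) and $p'_t\le p_t$,
$$\frac{u_s}{p'_s}\ge\frac{u_t}{p'_t}\ge\frac{u_t}{p_t}\ge\frac{u_s}{p_s}.$$
This contradicts $p'_s>p_s$. △

If $(x',p')$ is an equilibrium, then $x'(S)=p'(S)$, and the lemma gives
$$\sum_{j\in S}(p'_j-p_j)\ \le\ \sum_{j\in S}\bigl(x(j)-p_j\bigr). \tag{2}$$

**Corollary 3** *All equilibria have the same prices.*

**Proof:** If $(x,p)$ is also an equilibrium, the right side of (2) is zero. Hence $S$ is empty, that is, $p'\le p$. By symmetry $p'=p$. △

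## 4 Terminology and the Invariant

The algorithm keeps a plan $x$ and prices $p$. The *surplus* of good $j\in A$ is $r_j=x(j)-p_j$. By convention $r_0=0$. The potential is
$$\Phi=\sum_{j\in A}r_j^2 .$$

**Invariant:** The plan $x$ is optimal at $p$, and $r_j\ge0$ for every $j\in A$.

To establish the Invariant, choose for each $j\in A$ a segment $s_j$ of good $j$ whose rate is largest over all buyers, and set $p_j=u_{s_j}/(nU)$. No segment then has bang per buck above $nU$, and each $s_j$ attains this bound.

Put $1/n$ dollars on each $s_j$. This is one dollar in all, so no budget or value is exceeded. Each buyer then spends the rest of her budget greedily, in decreasing order of bang per buck, which is possible by (C2). The resulting plan satisfies (1), and $x(j)\ge1/n\ge p_j$. Every $x_s$ is a multiple of $1/n$.

For $\delta>0$, call a nonempty set $S\subseteq A$ a *$\delta$-gap set* if
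$$r_j\ge r_k+2\delta\qquad\text{for all } j\in S,\ k\in A_0\setminus S .$$
Sorting the surpluses finds such a set if there is one.

## 5 The algorithm

**Algorithm 1**

1. Initialize $(x,p)$ as in Section 4, and set $\delta\leftarrow M$.
2. While $\delta>1/(4n^2\Delta^2)$, run a *phase*:
   - Set $\delta\leftarrow\delta/2$.
   - While there is a $\delta$-gap set $S$, run an *iteration*: call **raise**$(S,\delta)$ and then **lift**.
3. Round the prices and compute the allocation, as described in Section 8.

Subroutine **lift** is given in Section 6. It serves only to keep the numbers short.

**Subroutine raise$(S,\delta)$.** Call a swap $(s,t)$ *outgoing* if $s$ is in $S$ and $t$ is not. Let $a$ denote the total increase in prices so far in this call, and $b$ the total money moved.

Multiply the prices of all goods in $S$ by a factor $\lambda$ that grows from 1. Whenever an outgoing swap $(s,t)$ satisfies (1) with equality, hold $\lambda$ fixed and move
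$$\min\{x_s,\ c_t-x_t,\ \delta-b\}$$
dollars from $s$ to $t$. Stop as soon as $a=\delta$ or $b=\delta$.

**Lemma 4** *Suppose the Invariant holds and $S$ is a $\delta$-gap set. Then **raise**$(S,\delta)$ takes $O(Z^2)$ operations, preserves the Invariant and decreases $\Phi$ by at least $\delta^2$.*

**Proof:** Segments in $S$ only lose money and the others only gain it. Each move, except possibly the last, empties a segment in $S$ or fills one outside. So there are at most $Z+1$ moves.

In terms of the prices at the start of the call, the next value at which $\lambda$ halts is the least of $1+\delta/p(S)$ and the numbers $(u_s/p_s)/(u_t/p_t)$, over the current outgoing swaps. To find it, compare each buyer's worst nonempty segment in $S$ with her best nonfull segment outside $S$. This takes $O(Z)$ operations per move.

Increasing $\lambda$ can violate (1) only for outgoing swaps, and $\lambda$ grows only while all of these are strict. A move is between segments of equal bang per buck, so it leaves the buyer's utility unchanged. Hence $x$ stays optimal.

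Let $r$ and $r'$ be the surpluses before and after the call, and let $h=\max_{k\in A_0\setminus S}r_k\ge0$. Surpluses in $S$ only fall, by a total of $a+b$, and $\delta\le a+b\le2\delta$. Surpluses in $A\setminus S$ only rise, by a total of at most $b\le\delta$. Therefore
$$r_j\ge h+2\delta,\quad r'_j\ge h\quad(j\in S),\qquad\qquad r_k\le h,\quad r'_k\le h+\delta\quad(k\in A\setminus S).$$
In particular all surpluses remain nonnegative. The decrease in $\Phi$ is
$$\sum_{j\in A}(r_j-r'_j)(r_j+r'_j)\ \ge\ (a+b)(2h+2\delta)-b\,(2h+\delta)\ \ge\ (a+b)\,\delta\ \ge\ \delta^2 . \qquad\triangle$$

## 6 Subroutine lift

The factor $\lambda$ is computed from the old prices, so repeated calls to **raise** might make prices exponentially long. Subroutine **lift** prevents this by replacing them with prices that depend on $x$ alone.

Put $q_0=1$ and $q_j=x(j)$ for $j\in A$. Form a directed graph on $A_0$ that has, for each swap $(s,t)$, an arc of weight $u_s/u_t$ from the good of $t$ to the good of $s$. Condition (1) says that along every arc,
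$$\text{price at the head}\ \le\ \text{weight}\times\text{price at the tail}. \tag{3}$$
The *cost* of a walk starting at good $k$ is $q_k$ times the product of its weights. Walks with no arcs are allowed.

**Subroutine lift.** For each $j\in A_0$, replace $p_j$ by the least cost $\hat p_j$ of a walk ending at $j$.

**Lemma 5** *Suppose the Invariant holds. Then each $\hat p_j$ is attained by a walk of at most $n$ arcs, and $p\le\hat p\le q$. Subroutine **lift** takes $O(nZ)$ operations, preserves the Invariant and does not increase $\Phi$.*

**Proof:** Multiplying (3) around a cycle shows that the product of its weights is at least 1. So the least cost is attained on a simple path, which has at most $n$ arcs.

By (3) and $p\le q$, every walk ending at $j$ costs at least $p_j$. The walk with no arcs costs $q_j$. Hence $p\le\hat p\le q$. It follows that $\hat p_0=1$ and that each new surplus lies between zero and the old one. A walk to the tail of an arc extends to its head, so $\hat p$ satisfies (3), and $x$ is optimal at $\hat p$.

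To compute $\hat p$, start from $y=q$ and run $n$ rounds of Bellman–Ford. In a round, first find for each buyer $i$ the minimum $\beta_i$ of $y_t/u_t$ over her nonfull segments $t$ (infinite if there are none). Then, for every nonempty segment $s$ of every buyer $i$, lower $y_s$ to $u_s\beta_i$ if this is smaller. Here $y_s$ denotes the entry for the good of $s$. A round takes $O(Z)$ operations. △

## 7 Polynomial running time

By Lemmas 4 and 5, the Invariant holds throughout Step 2 and no price ever falls.

**Lemma 6** *A phase with parameter $\delta$ has fewer than $16n^3$ iterations, and it ends with $r_j<2n\delta$ for all $j$.*

**Proof:** When the phase ends, sort the $n+1$ surpluses, of which $r_0=0$ is a smallest. Consecutive ones differ by less than $2\delta$, since otherwise the goods above that point would form a $\delta$-gap set. Hence $r_j<2n\delta$.

The same bound holds after Step 1, where $r_j\le M=\delta$. Since $\delta$ is then halved, every phase begins with $r_j<4n\delta$ for all $j$, and so with $\Phi<16n^3\delta^2$. Each iteration decreases $\Phi$ by at least $\delta^2$. △

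**Lemma 7** *Steps 1 and 2 take $O(n^3Z^2L)$ operations on numbers of polynomial length. They end with $\sum_j r_j<1/(2\Delta^2)$.*

**Proof:** There are $\lceil\log_2(4n^2\Delta^2M)\rceil=O(L)$ phases. Each has $O(n^3)$ iterations, and an iteration takes $O(Z^2)$ operations because $n\le Z$. At the end, $\sum_jr_j<2n^2\delta\le1/(2\Delta^2)$.

In phase $\ell$ we have $\delta=M/2^\ell$. By induction over the moves, every amount moved and every $x_s$ is a multiple of $1/(n2^\ell)$, and is at most $M$. These numbers therefore have $O(L)$ bits. By Lemma 5, a price produced by **lift** is some $q_k$ times at most $n$ ratios of rates, so it has $O(L)$ bits too. The same holds for the initial prices, and for the intermediate values $y_j$ in **lift**.

Every call to **raise** thus starts from numbers of $O(L)$ bits. The values it gives to $\lambda$ are the explicit expressions in the proof of Lemma 4, so they have polynomial length. △

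## 8 Termination with an exact equilibrium

**Lemma 8** *An equilibrium $(x^*,p^*)$ exists. The prices at the end of Step 2 satisfy $0\le p^*_j-p_j<1/(2\Delta^2)$ for all $j\in A$.*

**Proof:** Imagine that the phases continue forever. The prices never fall, and $p_j\le x(j)\le M$. So they converge to a positive vector $p^*$, which dominates all of them.

The plans at the ends of the phases lie in a compact set, so a subsequence converges to a plan $x^*$. A swap of $x^*$ is a swap of all but finitely many plans in the subsequence. Hence (1) passes to the limit, and $x^*$ is optimal at $p^*$. By Lemma 6 the surpluses tend to zero, so $(x^*,p^*)$ is an equilibrium.

Now apply (2) to this equilibrium and the pair $(x,p)$ at the end of Step 2. As all surpluses are nonnegative, it gives $p^*_j-p_j\le\sum_kr_k$ for every $j$. Lemma 7 completes the proof. △

**Lemma 9** *Each $p^*_j$ is rational with denominator at most $\Delta$.*

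**Proof:** Call a segment *partial* if $0<x^*_s<c_s$. If $s$ and $t$ are partial segments of one buyer, then $(s,t)$ and $(t,s)$ are both swaps, so $p^*_s/p^*_t=u_s/u_t$. For every such pair, join the two goods by an edge, and label its ends with the rates $u_s$ and $u_t$.

Let $C\subseteq A_0$ be a connected component, and take a rooted spanning tree of $C$. For $j\in C$, let $w_j$ be the product of one label from each tree edge: the child's label if the edge lies on the path from the root to $j$, and the parent's label otherwise. Then $w_j$ is a positive integer, at most $U^n$. Along each tree edge $w$ changes by the same ratio as $p^*$, so the two vectors are proportional on $C$.

If $0\in C$, then $p^*_j=w_j/w_0$, and we are done. Otherwise $p^*(C)=x^*(C)$, and this number is an integer. Indeed, a buyer with no partial segment in $C$ spends an integer amount in $C$. A buyer with a partial segment in $C$ has none outside it, so she spends in $C$ her budget minus an integer. Hence
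$$p^*_j=\frac{p^*(C)\,w_j}{\sum_{k\in C}w_k}$$
has denominator at most $nU^n$. △

We can now describe Step 3.

**Rounding the prices.** Distinct fractions with denominators at most $\Delta$ differ by at least $1/\Delta^2$. By Lemmas 8 and 9, $p^*_j$ is therefore the only such fraction at distance less than $1/(2\Delta^2)$ from $p_j$.

Legendre's theorem [9, Theorem 184] states that a fraction $m/d$ with $|\xi-m/d|<1/(2d^2)$ is a convergent of the continued fraction of $\xi$. So $p^*_j$ is a convergent of $p_j$, and Euclid's algorithm finds it with $O(L)$ operations, counting integer division as one.

**Computing the allocation.** Let $\alpha_i$ be the bang per buck of the last segment that buyer $i$ uses when she spends greedily at $p^*$. She is optimal exactly when she fills her segments above $\alpha_i$, leaves those below $\alpha_i$ empty, and puts the rest of her budget on those equal to $\alpha_i$.

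Commit the money for the segments above $\alpha_i$, and build a network with the following arcs:

- an arc from the source to each buyer, whose capacity is her uncommitted money;
- an arc of capacity $c_s$ from buyer $i$ to the good of $s$, for each of her segments $s$ with bang per buck $\alpha_i$;
- an arc from each $j\in A_0$ to the sink, whose capacity is the target of $j$ minus the money committed to $j$. The target is $p^*_j$ for $j\in A$, and $M-p^*(A)$ for $j=0$.

The equilibrium plans correspond to the flows that saturate all source arcs and all sink arcs. The plan $x^*$ shows that the capacities are nonnegative and that such a flow exists. Hence every max-flow is such a flow, and gives an equilibrium plan. By Lemma 9 the capacities have polynomial length.

**Proof of Theorem 1:** Part 1 follows from Lemma 8 and Corollary 3, since a buyer's optimal utility is determined by the prices. Part 2 follows from Lemma 9 and $p^*_j=x^*(j)\le M$. Part 3 follows from Lemma 7 and the description of Step 3 just given. △

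## 9 Open problems

The problem has strongly polynomial algorithms [14, 15], but the number of phases of Algorithm 1 depends on $U$ and $M$. Can this dependence be removed while keeping the proof comparably short?

Subroutine **lift** is needed only for the bound on lengths in Lemma 7. We do not know whether some rule for choosing gap sets keeps the prices short without it.

Finally, in the exchange model a rise in prices also raises incomes, so the proof of Lemma 4 does not apply as it stands. It would be interesting to know whether local exchanges can replace the joint tie-breaking of [1] there as well.

## References

[1] X. Bei, J. Garg, and M. Hoefer. Ascending-price algorithms for unknown markets. *ACM Transactions on Algorithms*, 15(3), 2019. arXiv:1507.04925.

[2] X. Bei, J. Garg, M. Hoefer, and K. Mehlhorn. Earning and utility limits in Fisher markets. *ACM Transactions on Economics and Computation*, 7(2), 2019.

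[3] B. Birnbaum, N. R. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. In *Proceedings of ACM EC*, 2011.

[4] D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. In *Proceedings of SODA*, 2024. arXiv:2402.04799.

[5] N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani. Market equilibrium via a primal-dual algorithm for a convex program. *Journal of the ACM*, 55(5), 2008.

[6] R. Duan and K. Mehlhorn. A combinatorial polynomial algorithm for the linear Arrow-Debreu market. *Information and Computation*, 243, 2015. arXiv:1212.0979.

[7] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2), 1972.

[8] J. Garg and L. A. Végh. A strongly polynomial algorithm for linear exchange markets. In *Proceedings of STOC*, 2019. arXiv:1809.06266.

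[9] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, 5th edition, 1979.

[10] N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20(4), 2000.

[11] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Proceedings of STOC*, 2010.

[12] V. I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics*, 3(4), 2009.

[13] V. V. Vazirani. Spending constraint utilities, with applications to the adwords market. *Mathematics of Operations Research*, 35(2), 2010.

[14] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45(5), 2016. arXiv:1110.4882.

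[15] Z. Wang. *A New Strongly Polynomial Algorithm for Computing Fisher Market Equilibria with Spending Constraint Utilities*. Master's thesis, New York University, 2016.
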